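\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\sH}{\mathscr H}
\newcommand{\sW}{\mathscr W}
\newcommand{\sF}{\mathscr F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\fm}{\mathfrak m}

\title[Deconvolution without tail assumptions]{Density Deconvolution without Tail Assumptions: Honest Confidence Intervals and a Critical Tail Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

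\begin{abstract}
When the measurement error is a sum of $m\ge2$ independent uniform variables, the accuracy of estimating an $\alpha$--H\"older density $f$ at a point depends on the exponent $q$ in a tail bound $f(t)\le B|t|^{-q}$. The tail of the observed density does not determine this exponent. We ask whether the accuracy can nevertheless be certified from the data. We construct one confidence interval that is honest over the whole H\"older class and whose length has the order of the minimax risk simultaneously for all $q>q_*=(2m-2)/(2m-1)$. Its midpoint adapts to these $q$ with no logarithmic loss. The threshold is sharp: for $\alpha/(\alpha+1)<q<q_*$ honest intervals lose a power of the sample size, which we determine, and adaptive estimators lose at least a logarithmic factor. The construction uses non--negativity of $f$ over a sequence of scales to dominate the truncation bias by an estimable quantity.

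\medskip
\noindent\textbf{\textit{2020 AMS subject classification:}} 62G07, 62G15, 62G20

\noindent\textbf{\textit{Keywords and phrases:}} Density Deconvolution, Zero Multiplicity, Heavy Tails, Honest Confidence Interval, Adaptive Estimation
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent copies of
\[
Y=X+\epsilon,
\]
where $X$ has an unknown density $f$, and $\epsilon$ is independent of $X$ and is a sum of $m\ge2$ independent variables uniform on $[-\theta,\theta]$. We are interested in the value $f(x_0)$. After an affine change of variables we may take $\theta=1/2$ and $x_0=0$. The density of $\epsilon$ is denoted by $g$, so that $Y$ has density $f_Y=g\star f$. The characteristic function of $\epsilon$ has a zero of multiplicity $m$ at every non--zero multiple of $2\pi$.

For $\alpha>0$ let $l$ be the largest integer strictly less than $\alpha$, and put
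$[u]:=\sup_{t\ne t'}|u^{(l)}(t)-u^{(l)}(t')|/|t-t'|^{\alpha-l}$.
Let $\sH_\alpha(A)$ be the set of probability densities with $[f]\le A$, and let
\[
\sW_{\alpha,q}(A,B):=\big\{f\in\sH_\alpha(A):\ f(t)\le B|t|^{-q}\ \text{for all } t\ne0\big\},\qquad q>0 .
\]
For an estimator $\hat f$ of $f(0)$ and a class $\sF$ we write
\[
\cR_n[\hat f;\sF]:=\sup_{f\in\sF}\big[\rE_f|\hat f-f(0)|^2\big]^{1/2},\qquad \cR_n^*[\sF]:=\inf_{\hat f}\cR_n[\hat f;\sF].
\]

For errors whose characteristic function decays like $|\omega|^{-m}$ and has no zeros, the minimax rate is $n^{-\alpha/(2\alpha+2m+1)}$; see Fan \cite{Fan}. Errors with zeros were treated, among others, by Groeneboom and Jongbloed \cite{GJ}, Hall and Meister \cite{HM}, and Delaigle and Meister \cite{DM}. Belomestny and Goldenshluger \cite{BG} showed that the standard rate survives if $f$ has enough moments. Goldenshluger and Kim \cite{GK} studied heavy tails and found that
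\begin{equation}\label{eq:GK}
\cR_n^*[\sW_{\alpha,q}(A,B)]\asymp n^{-\alpha/(2\alpha+2m+1+r)},\qquad r=\frac{\alpha}{q}(2m-1-q),\qquad 1<q<2m-1 .
\end{equation}
They also proposed a rule that adapts to $\alpha$ and $q\ge1$, with $n$ replaced by $n/\log n$ in the rate.

An error bar based on \eqref{eq:GK} depends on the height of $f$ far from the point of interest, and this height is not visible in $f_Y$. Convolution with $g$ turns a periodic train of narrow spikes into a constant. In fact, if the tail bound is imposed on $f_Y$ instead of $f$, the rate is polynomially slower than \eqref{eq:GK}; see Proposition~\ref{prop:fY}. This raises the question studied here: \emph{must the tail condition be assumed, or can the data certify the accuracy that it brings?}

To make this precise, fix $\gamma\in(0,1/2)$. Call an interval $I=I(Y_1,\dots,Y_n)$ \emph{honest} if
\[
\rP_f\{f(0)\in I\}\ge1-\gamma\qquad\text{for all } f\in\sH_\alpha(A),
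\]
with no condition on the tails. Write $|I|$ for its length and put
\[
\cL_n^*[\sF]:=\inf_{I\text{ honest}}\ \sup_{f\in\sF}\rE_f|I| .
\]
We ask for which $q$ the quantity $\cL_n^*[\sW_{\alpha,q}(A,B)]$ has the order of $\cR_n^*[\sW_{\alpha,q}(A,B)]$.

Experience with smoothness parameters suggests a negative answer. Honest intervals cannot adapt to smoothness (Low \cite{Low}), and pointwise estimators pay a logarithm for doing so (Lepski \cite{Lep}, Brown and Low \cite{BL}). In Gaussian models, Cai and Low \cite{CL04,CL05} reduced such questions to a between--class modulus of continuity. The main known cases of full adaptation involve shape restrictions; see Hengartner and Stark \cite{HS} and Cai, Low and Xia \cite{CLX}. Non--negativity has long been used to shorten intervals in discretized inverse problems (O'Leary and Rust \cite{OR}), and it improves rates at points where a density is small (Patschkowski and Rohde \cite{PR}). Confidence bands for deconvolution, such as those of Lounici and Nickl \cite{LN} and Kato and Sasaki \cite{KS}, assume a non--vanishing error characteristic function. We know of no earlier result on the length of honest intervals in the present model.

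The answer is governed by two exponents,
\[
q_*:=\frac{2m-2}{2m-1},\qquad q_\alpha:=\frac{\alpha}{\alpha+1}.
\]
We prove that $\cL_n^*\asymp\cR_n^*$ on $\sW_{\alpha,q}(A,B)$ \emph{if and only if} $q\notin(q_\alpha,q_*]$, and we find the order of $\cL_n^*$ for $q_\alpha<q<q_*$. A single interval attains all these orders. Since $q_*<1$, the tail assumption can be dropped at no cost in rate throughout the range $q\ge1$ of the adaptive result in \cite{GK}. For given smoothness, the midpoint of our interval removes the logarithm from that result. It also needs a bound on only one tail, and need not be told which. For $q_\alpha<q<q_*$ we show that adaptive estimation does cost a logarithm.

Section~\ref{sec:constr} constructs the estimable bias bound. Section~\ref{sec:minimax} states the optimal rates, and Section~\ref{sec:adapt} presents the procedure that attains them. Section~\ref{sec:concl} contains some comments. The proofs are collected in the Appendix.

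\section{Construction of the Bias Bound}\label{sec:constr}

We fix two even $C^\infty$ functions. The kernel $K$ is supported on $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,m+\lceil\alpha\rceil$. The function $\Phi$ equals $1$ on $[-1,1]$, vanishes outside $[-3/2,3/2]$, and is non--increasing on $[0,\infty)$. We write
\[
K_h:=h^{-1}K(\cdot/h),\qquad \Phi_h:=\Phi(\cdot/h).
\]
The letters $c,C$ denote positive constants that may depend on $m,\alpha,A,\gamma,K,\Phi$, and also on $q,B$ when a tail condition is involved. By Taylor's formula $\|K_h\star f-f\|_\infty\le Ch^\alpha$ on $\sH_\alpha(A)$. Taking $h=1$ shows that all members of $\sH_\alpha(A)$ are bounded by a constant $F$.

\subsection{Idea of Construction}

The kernels of \cite{BG,GK} are series of translates of $K_h^{(m)}$, cut off at a distance $N$. With a smooth cut--off, the truncation bias is at most $Ch^{-1}\fm(h,N)$, where
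\[
\fm(b,N):=\frac1N\sum_{j=N+1}^{2N}\int\Phi_b(x-j)f(x)\rd x
\]
is the average mass of $f$ in windows of width about $b$ around distant integers. Under the tail condition $h^{-1}\fm(h,N)\le CN^{-q}$. Without it, one could bound the mass of a window by the mass of the whole unit cell, which is observable. This loses a factor $1/h$.

We widen the windows gradually instead, alternating two operations. Increasing $b$ can only increase $\fm(b,N)$, because $f\ge0$. Doubling $N$ changes $\fm(b,N)$ by an amount that can be estimated, up to a remainder of the same type located further out. The stochastic error of this estimate is at most of order $N^{m-1}b^{1/2-m}n^{-1/2}$, so it does not grow along the curve $b\propto N^{q_*}$. Under the tail condition the estimated differences are at most of order $bN^{-q}$, which decreases along this curve exactly when $q>q_*$. The process ends when the windows are as wide as the cells, or when they are so distant that their mass is negligible.

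\subsection{Tapered Kernels}

Let $C_{j,m}:=\binom{j+m-1}{m-1}$ for $j\ge0$ and $C_{j,m}:=0$ for $j<0$. For a finitely supported sequence $\mu$, an integer $M$ and a smooth function $u$ supported on $[-1/2,1/2]$, put
\begin{equation}\label{eq:Lambda}
\Lambda[\mu,M,u](y):=\sum_j c_j\,u^{(m)}\Big(y-j-\frac m2\Big),\qquad c_j:=\Phi\Big(\frac jM\Big)\sum_i\mu_iC_{j-i,m}.
\end{equation}
Let $\delta$ be the sequence equal to $1$ at $j=0$ and to $0$ elsewhere. For $0<h\le1/4$ and an integer $N\ge2m$, we estimate $f(0)$ by the empirical mean of
\[
L_{h,N}:=\Lambda[\delta,N,K_h].
\]
This is the kernel $L_h^+$ of \cite{BG,GK} with a smooth taper. The taper keeps the remainder coefficients of order $1/N$ (Lemma~\ref{lem:taper}), whereas stopping the series abruptly at $j=N$ would leave coefficients of order $N^{m-1}$.

\subsection{The Bias Bound and Its Properties}

Let $N_k:=2^kN$, and let $k_1$ be the least $k\ge0$ with $N_k\ge h^{-\alpha-1}$. For $0\le k\le k_1$ put
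\[
\lambda_k:=1+\min(k,k_1-k),\qquad d_k:=3+\lceil2\log_2\lambda_k\rceil,\qquad h_k:=h\max_{0\le l\le k}2^{lq_*}\lambda_l^3 .
\]
Thus $h=h_0\le h_1\le\cdots$. Let $k_0$ be the least $k$ such that $h_k>1/4$ or $k=k_1$. Denote by $\pi^M$ the uniform probability weights on $\{M+1,\dots,2M\}$, and define
\[
D_k:=\Lambda\big[\pi^{N_k}-\pi^{N_{k+1}},\,N_{k+d_k},\,\Phi_{h_k}\big]\quad(k<k_0),\qquad
D_{k_0}(y):=\frac{\mathbf 1\{y>N_{k_0}/2\}}{N_{k_0}} .
\]
The bias bound and the variance factor are
\[
T_{h,N}(f):=\frac1h\sum_{k=0}^{k_0}\big|\rE_fD_k(Y)\big|,\qquad V_f(N):=\rE_f\big[((Y\vee1)\wedge N)^{2m-2}\big].
\]
Both are built from expectations of known functions of $Y$. Write $\|u\|_f:=[\rE_fu^2(Y)]^{1/2}$.

\begin{proposition}\label{prop:key}
Let $0<h\le1/4$, $N\ge2m$ and $f\in\sH_\alpha(A)$.
\begin{itemize}
\item[(i)] With a constant $C_1\ge1$ independent of $f,h,N$,
\[
|\rE_fL_{h,N}(Y)-f(0)|\le C_1\{h^\alpha+T_{h,N}(f)\}.
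\]
\item[(ii)] One has
\[
\|L_{h,N}\|_f+\frac1h\sum_{k=0}^{k_0}\|D_k\|_f\le C\sqrt{\frac{V_f(N)}{h^{2m+1}}},\qquad
\|L_{h,N}\|_\infty+\frac1h\sum_{k=0}^{k_0}\|D_k\|_\infty\le C\frac{N^{m-1}}{h^{m+1}}.
\]
\item[(iii)] If $N\ge h^{-\alpha-1}$, then $T_{h,N}(f)\le h^\alpha$. If $f(t)\le Bt^{-q}$ for all $t>0$, then for every $N$
\[
T_{h,N}(f)\le h^\alpha+C\beta_q(h,N),\qquad
\beta_q(h,N):=\begin{cases}
N^{-q},& q>q_*,\\
N^{-q_*}\log^4(1/h),& q=q_*,\\
N^{-q_*}h^{-(\alpha+1)(q_*-q)},& q<q_*.
\end{cases}
\]
\end{itemize}
\end{proposition}

\begin{remark}
Part (i) uses no tail condition. By (ii), $T_{h,N}(f)$ can be estimated with the same stochastic error as $f(0)$ itself. By (iii), for $q>q_*$ it has the order of the bias bound that would be available if the tail condition were known.
\end{remark}

\section{Minimax Results}\label{sec:minimax}

\subsection{Notation for the Rates}

Put
\[
r(q):=\begin{cases}
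0,& q\ge2m-1,\\
(2m-1-q)\,\alpha/q,& 1\le q<2m-1,\\
(2m-2)\,\alpha/(q\vee q_\alpha),& 0<q<1,
\end{cases}
\qquad \nu(q):=\frac{\alpha}{2\alpha+2m+1+r(q)} .
\]
Let $\varphi_q(n):=n^{-\nu(q)}$ for $q\ne2m-1$, and $\varphi_q(n):=(\log n/n)^{\nu(q)}$ for $q=2m-1$. For $q\ge1$ these are the rates in the upper bounds of \cite{GK}. For $q_\alpha<q<q_*$ put
\[
\psi_q(n):=n^{-\frac{\alpha}{(\alpha+1)(4m-1-(2m-1)q)}} .
\]
This range of $q$ is non--empty exactly when $\alpha<2m-2$. Throughout this section we assume $B\ge B_0$, where $B_0$ depends only on $m,\alpha,A,q$. Some such condition is needed, since the classes may otherwise be empty.

\subsection{Optimal Length and the Price of Adaptation}

\begin{theorem}\label{th:main}
Let $q>0$ and $\sW=\sW_{\alpha,q}(A,B)$. As $n\to\infty$, one has $\cR_n^*[\sW]\asymp\varphi_q(n)$, and the following statements hold.
\begin{itemize}
\item[(i)] If $q\notin(q_\alpha,q_*]$, then $\cL_n^*[\sW]\asymp\varphi_q(n)$.
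\item[(ii)] If $q_\alpha<q<q_*$, then $\cL_n^*[\sW]\asymp\psi_q(n)$.
\item[(iii)] If $q=q_*>q_\alpha$, then
$c(\log n)^{(2m-1)\nu(q)}\le\cL_n^*[\sW]/\varphi_q(n)\le C(\log n)^{4(2m-1)\nu(q)}$.
\end{itemize}
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] The linear function $(\alpha+1)(4m-1-(2m-1)q)$ and the strictly convex function $2\alpha+2m+1+(2m-2)\alpha/q$ agree at $q_\alpha$ and at $q_*$. Hence in case (ii) the ratio $\psi_q(n)/\varphi_q(n)$ is a positive power of $n$. Therefore $\cL_n^*[\sW]\asymp\cR_n^*[\sW]$ if and only if $q\notin(q_\alpha,q_*]$.
\item[(b)] For $q\le q_\alpha$ the tail condition does not help: by Corollary~\ref{cor:rates} below, the rate $\varphi_{q_\alpha}(n)=n^{-\alpha/(2m\alpha+4m-1)}$ is attained on all of $\sH_\alpha(A)$. In case (ii), $\psi_q$ lies strictly between $\varphi_q$ and $\varphi_{q_\alpha}$, so only part of the gain from the tail condition can be certified.
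\item[(c)] The order of $\cR_n^*[\sW]$ serves here as a benchmark. For $q>1$, $q\ne2m-1$, it is due to \cite{GK}. We include a proof for all $q$ because it uses the same constructions.
\end{itemize}
\end{remark}

The exponent $q_*$ is critical for point estimation too. Above it adaptation is free, by Corollary~\ref{cor:rates}. Below it we have the following.

\begin{theorem}\label{th:log}
Let $q_\alpha<q<q_*$, and let $q'>q$ be sufficiently close to $q$. Suppose that estimators $\hat f_n$ satisfy $\cR_n[\hat f_n;\sW_{\alpha,q'}(A,B)]\le n^{-\varepsilon}\varphi_q(n)$ for some $\varepsilon>0$ and all large $n$. Then
\[
\liminf_{n\to\infty}\ \big[\varphi_q(n/\log n)\big]^{-1}\,\cR_n[\hat f_n;\sW_{\alpha,q}(A,B)]>0 .
\]
In particular, no estimator is rate--optimal on both classes.
\end{theorem}

The next statement shows that Theorem~\ref{th:main}(i) cannot be obtained by estimating the tail exponent of $f_Y$ and substituting it for $q$.

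\begin{proposition}\label{prop:fY}
Let $1<q<2m-1$, and let $\sF$ consist of all $f\in\sH_\alpha(A)$ with $f_Y(y)\le B|y|^{-q}$ for all $y\neq0$. Then for large $n$
\[
\cR_n^*[\sF]\ge c\,n^{-\alpha/(2\alpha+2m+1+r')},\qquad r':=\frac{\alpha+1}{q}(2m-1-q)>r(q).
\]
\end{proposition}

\section{Adaptive Procedure}\label{sec:adapt}

\subsection{Selection Rule}

Let $\cN$ be the set of powers of two in $[2m,n^{1/(2m)}]$. Let $\cT$ be the set of triples $\tau=(s,h,N)$ with $s\in\{-1,1\}$, $h\in\{2^{-2},2^{-3},\dots\}$ and $N\in\cN$. The sign $s$ chooses between the right and the left inversion formula; for $m=1$ these were combined by van Es \cite{vE}. Denote by $T_\tau(f)$ and $V_f^s(N)$ the quantities $T_{h,N}(f)$ and $V_f(N)$ with $sY$ in place of $Y$. Since $g$ is even, Proposition~\ref{prop:key} applies to both signs.

Split the data into three disjoint subsamples of size $\lfloor n/3\rfloor$, and let $\rE^{(i)}$ denote the empirical mean over the $i$th one. Put
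\[
\hat V^s(N):=\rE^{(1)}\big[((sY\vee1)\wedge N)^{2m-2}\big],\qquad
\hat T^{(i)}_\tau:=\frac1h\sum_{k=0}^{k_0}\big|\rE^{(i)}D_k(sY)\big|,\qquad
\hat f_\tau:=\rE^{(3)}L_{h,N}(sY).
\]
For each pair $(s,h)$ retain the largest $N\in\cN$, if there is one, such that
\begin{equation}\label{eq:adm}
\hat V^s(N)\le nh^{2\alpha+2m+1}.
\end{equation}
The retained triples form a finite set $\hat\cT$, which is non--empty for large $n$. Select
\[
\hat\tau=(\hat s,\hat h,\hat N):=\mathop{\rm arg\,min}_{\tau\in\hat\cT}\big\{h^\alpha+\hat T_\tau^{(2)}\big\},
\]
breaking ties in a fixed order. Let $\hat f_*$ be the projection of $\hat f_{\hat\tau}$ onto $[0,F]$. For a constant $\varkappa>0$ define
\[
\hat I:=[\hat f_*-\hat\rho,\ \hat f_*+\hat\rho],\qquad
\hat\rho:=F\wedge C_1\big(\hat T^{(3)}_{\hat\tau}+\varkappa\hat h^\alpha\big).
\]
The procedure uses $m,\alpha,A,\gamma$ and no information about the tails.

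\subsection{Oracle Inequality and Rates of Convergence}

Put
\[
Q_n(f):=\big[\rE_f|\hat f_*-f(0)|^2\big]^{1/2}+\big[\rE_f|\hat I|^2\big]^{1/2}.
\]

\begin{theorem}\label{th:oracle}
There are constants $\varkappa,n_0,C$, depending only on $m,\alpha,A,\gamma,K,\Phi$, with the following properties for $n\ge n_0$. The interval $\hat I$ is honest. Moreover, for every $f\in\sH_\alpha(A)$ and every $(s,h,N)\in\cT$ with $2V_f^s(N)\le nh^{2\alpha+2m+1}$,
\[
Q_n(f)\le C\Big\{h^\alpha+\max_{N'\in\cN,\,N'\ge N}T_{(s,h,N')}(f)\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $q,B>0$. For large $n$, uniformly over all $f\in\sH_\alpha(A)$ that satisfy $f(t)\le B|t|^{-q}$ on at least one of the half--lines $t>0$ and $t<0$,
\[
Q_n(f)\le C\begin{cases}
\varphi_q(n),& q\notin(q_\alpha,q_*],\\
\psi_q(n),& q_\alpha<q<q_*,\\
(\log n)^{4(2m-1)\nu(q)}\varphi_q(n),& q=q_*>q_\alpha .
\end{cases}
\]
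In addition, $Q_n(f)\le C\varphi_{q_\alpha}(n)$ uniformly over $\sH_\alpha(A)$.
\end{corollary}

At densities with power tails the interval is optimal in a stronger sense: even an honest interval designed for that one density cannot have a shorter order of length.

\begin{corollary}\label{cor:local}
Let $f\in\sH_\alpha(A')$ with $A'<A$. Suppose that $f(\pm t)\asymp(1+t)^{-q_\pm}$ for $t\ge0$, where $q_\pm>1$, and let $q:=q_+\vee q_-$. Then, with constants depending on $f$,
\[
\rE_f|\hat I|\ \asymp\ \inf_{I\text{ honest}}\rE_f|I|\ \asymp\ \varphi_q(n).
\]
\end{corollary}

\begin{remark}
Take triangular errors ($m=2$) and $\alpha=2$. An honest interval of non--random length must have length at least of order $n^{-2/15}$. The length of $\hat I$ has order $n^{-1/5}$ at a Cauchy density. When one tail has exponent $q>3$, it is at most of the standard order $n^{-2/9}$.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

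The two parameters of $\sW_{\alpha,q}(A,B)$ enter the bias in a similar way, through $h^\alpha$ and $N^{-q}$, but they play different roles in inference. Smoothness has to be assumed, as is usual for honest intervals. The effect of the tail can be measured whenever $q>q_*$. The reason is that a spike of a non--negative function must take its mass from a wider neighborhood, and a disturbance on a wider scale is easier to detect. The difficulty overcome here does not arise in the same form for the binomial errors also treated in \cite{GK}, since for them $f\le2^mf_Y$.

We have not determined the exact power of the logarithm in Theorem~\ref{th:main}(iii). The constants $C_1$ and $\varkappa$ can be computed from the proofs, but they are conservative, and practical use would require a finer calibration.

\appendix
\section{Proofs}

The proofs use three lemmas, which are stated and proved in Section~\ref{sec:aux}. Throughout,
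\[
v_q(N):=\begin{cases}1,&q>2m-1,\\ \log N,&q=2m-1,\\ N^{2m-1-(q\vee1)},&q<2m-1.\end{cases}
\]

\subsection{Proof of Proposition~\ref{prop:key}}

(i). By Lemma~\ref{lem:taper} with $\mu=\delta$, and since $f\ge0$ and $|K|\le\|K\|_\infty\Phi$,
\begin{equation}\label{eq:bias}
|\rE_fL_{h,N}(Y)-f(0)|\le Ch^\alpha+C_0\|K\|_\infty h^{-1}\fm(h,N).
\end{equation}
It remains to show that $\fm(h,N)\le ChT_{h,N}(f)$.

The function $\fm(b,M)$ is non--decreasing in $b$. For $b\le1/4$ and $M\ge2m$ the windows are disjoint and $|\epsilon|\le M/4$, so
\[
\fm(b,M)\le M^{-1}\rP_f\{X>M\}\le M^{-1}\rP_f\{Y>M/2\}.
\]
Put $x_k:=\fm(h_k,N_k)$ for $k<k_0$, and $x_k:=\rE_fD_{k_0}(Y)$ for all $k\ge k_0$. These two observations give
\begin{equation}\label{eq:mono}
\fm(h,N)\le x_0,\qquad \fm(h_k,N_l)\le x_l\quad\text{for } k<k_0,\ l>k .
\end{equation}

Let $k<k_0$. Lemma~\ref{lem:taper} applies to $D_k$ with $J=4N_k$, $M=2^{d_k}N_k\ge2J$ and $\sum_j\mu_j=0$. It yields
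\[
\big|\rE_fD_k(Y)-\fm(h_k,N_k)+\fm(h_k,N_{k+1})\big|\le4C_02^{-d_k}\fm(h_k,N_{k+d_k}).
\]
Together with \eqref{eq:mono} this gives
\[
x_k\le|\rE_fD_k(Y)|+x_{k+1}+4C_02^{-d_k}x_{k+d_k}.
\]
Hence $y_k:=\max_{l\ge k}x_l$ satisfies $y_k\le|\rE_fD_k(Y)|+(1+4C_02^{-d_k})y_{k+1}$. Each positive integer occurs at most twice among the $\lambda_k$, so $\sum_k2^{-d_k}\le\frac18\sum_k\lambda_k^{-2}\le\frac12$. Iterating from $k=0$ to $k_0-1$, we obtain
\[
\fm(h,N)\le y_0\le e^{2C_0}\sum_{k=0}^{k_0}|\rE_fD_k(Y)|=e^{2C_0}hT_{h,N}(f).
\]

(ii). The bounds for $L_{h,N}$ follow directly from Lemma~\ref{lem:taper}. The term $k=k_0$ contributes at most $1/h$ to each sum, which suffices because $V_f\ge1$.

For $k<k_0$ we have $N_{k+d_k}\le16\lambda_k^22^kN$ and $h_k\ge h2^{kq_*}\lambda_k^3$. Also $V_f(M)\le(M/N)^{2m-2}V_f(N)$ for $M\ge N$. Since $(2m-1)q_*=2m-2$ and $mq_*\ge m-1$, Lemma~\ref{lem:taper} gives
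\begin{align*}
h^{-2}\|D_k\|_f^2&\le Ch^{-2}h_k^{1-2m}V_f(N_{k+d_k})\le Ch^{-2m-1}V_f(N)\,\lambda_k^{-2m-1},\\
h^{-1}\|D_k\|_\infty&\le Ch^{-1}h_k^{-m}N_{k+d_k}^{m-1}\le Ch^{-m-1}N^{m-1}\lambda_k^{-m-2}.
\end{align*}
The claim follows because $\sum_k\lambda_k^{-m-1/2}\le C$.

(iii). If $k_0=k_1$, then $h^{-1}\rE_fD_{k_0}(Y)\le(hN_{k_1})^{-1}\le h^\alpha$. This proves the first assertion, where $k_0=k_1=0$.

Now assume the tail bound. We claim that
\begin{equation}\label{eq:Dk}
|\rE_fD_k(Y)|\le Ch_kN_k^{-q}\qquad\text{whenever } k\le k_0,\ k<k_1 .
\end{equation}
For $k<k_0$ this follows from \eqref{eq:mean}, because $\mu+w$ is supported on $j>N_k$ and has bounded $\ell_1$--norm. For $k=k_0<k_1$ we have $h_k>1/4$. Moreover $\rP_f\{Y>N_k/2\}\le\rP_f\{X>N_k/4\}\le CN_k^{1-q}$, by integration if $q>1$ and trivially if $q\le1$. This proves \eqref{eq:Dk}.

Since $\lambda_l\le(1+k-l)\lambda_k$ for $l\le k$, we have $h_k\le Ch2^{kq_*}\lambda_k^3$. Therefore
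\[
T_{h,N}(f)\le h^\alpha+CN^{-q}\sum_{0\le k<k_1}2^{k(q_*-q)}\lambda_k^3 .
\]
If $q>q_*$, the sum is bounded because $\lambda_k\le1+k$. If $q=q_*$, it is at most $k_1^4\le C\log^4(1/h)$. If $q<q_*$, it is at most $C2^{k_1(q_*-q)}$ because $\lambda_k\le1+k_1-k$. When the sum is non--empty, $2^{k_1}<2h^{-\alpha-1}/N$, which gives the third case. \qed

\subsection{Proof of Theorem~\ref{th:oracle}}

(I). \emph{Stochastic errors.} Let $\Omega$ be the event that $|\hat V^s(N)-V_f^s(N)|\le V_f^s(N)/2$ for both signs and all $N\in\cN$. The summands of $\hat V^s(N)$ lie in $[1,n^{1-1/m}]$, so their variance is at most $n^{1-1/m}V_f^s(N)$. Bernstein's inequality gives
\[
\rP_f(\Omega^c)\le C(\log n)\exp(-cn^{1/m})\le C/n .
\]
In steps (I)--(III) we condition on the first subsample and assume that $\Omega$ occurs.

Let $\tau=(s,h,N)\in\hat\cT$. By \eqref{eq:adm}, $V_f^s(N)\le2nh^{2\alpha+2m+1}$ and $nh^{2\alpha+2m+1}\ge1$. The latter implies
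\[
nh^{\alpha+m+1}\ge n^{\frac{\alpha+m}{2\alpha+2m+1}}\ge n^{\frac m{2m+1}}\ge n^{\frac{m-1}{2m}}\ge N^{m-1}.
\]
Integrating Bernstein's inequality shows that, for a bounded function $u$, the $L_8(\rP_f)$--norm of $\rE^{(i)}u(Y)-\rE_fu(Y)$ is at most $C(\|u\|_f/\sqrt n+\|u\|_\infty/n)$. Put
\[
\xi_\tau:=|\hat f_\tau-\rE_fL_{h,N}(sY)|,\qquad \zeta_\tau^{(i)}:=|\hat T_\tau^{(i)}-T_\tau(f)| .
\]
Proposition~\ref{prop:key}(ii) and Minkowski's inequality now give a constant $C_2$ such that
\begin{equation}\label{eq:mom}
\|\xi_\tau\|_{L_8}+\|\zeta_\tau^{(i)}\|_{L_8}\le C_2h^\alpha,\qquad\tau\in\hat\cT,\ i=2,3 .
\end{equation}

(II). \emph{Coverage.} Condition also on the second subsample, which fixes $\hat\tau$. By Proposition~\ref{prop:key}(i),
\[
|\hat f_*-f(0)|\le C_1\big(\hat h^\alpha+\hat T^{(3)}_{\hat\tau}+\zeta^{(3)}_{\hat\tau}+\xi_{\hat\tau}\big).
\]
The left side is also at most $F$. Take $\varkappa:=1+2C_2/\gamma$. By \eqref{eq:mom} and Markov's inequality, $f(0)\notin\hat I$ has conditional probability at most $\gamma/2$. Since $\rP_f(\Omega^c)\le\gamma/2$ for $n\ge n_0$, the interval is honest.

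Put $\rho_\tau:=h^\alpha+T_\tau(f)$. Proposition~\ref{prop:key}(i) and \eqref{eq:mom} also show that the conditional second moments of $|\hat f_*-f(0)|$ and $|\hat I|$ are at most $C\rho_{\hat\tau}^2$.

(III). \emph{Selection.} We now average over the second subsample and write $\zeta_\tau=\zeta_\tau^{(2)}$. Fix any $\sigma\in\hat\cT$. By the definition of $\hat\tau$,
\[
\hat h^\alpha\le\hat h^\alpha+\hat T^{(2)}_{\hat\tau}\le\rho_\sigma+\zeta_\sigma,\qquad
\rho_{\hat\tau}\le\rho_\sigma+\zeta_\sigma+\zeta_{\hat\tau}.
\]
Suppose that $\tau\in\hat\cT$ has a bandwidth $h$ with $h^\alpha>2\rho_\sigma$. Then $\hat\tau=\tau$ forces $\zeta_\sigma\ge h^\alpha/2$. As $\|\zeta_\sigma\|_{L_8}\le C_2\rho_\sigma$, this has probability at most $(2C_2\rho_\sigma/h^\alpha)^8$. The set $\hat\cT$ has at most two elements for each dyadic $h$. Hence, by \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
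\rE_f\zeta_{\hat\tau}^2=\sum_{\tau\in\hat\cT}\rE_f\big[\zeta_\tau^2\mathbf 1\{\hat\tau=\tau\}\big]
\le C\sum_{h:\,h^\alpha\le2\rho_\sigma}h^{2\alpha}+C\sum_{h:\,h^\alpha>2\rho_\sigma}h^{2\alpha}\Big(\frac{\rho_\sigma}{h^\alpha}\Big)^4\le C\rho_\sigma^2,
\]
since both sums are geometric. Thus $\rE_f\rho_{\hat\tau}^2\le C\rho_\sigma^2$.

(IV). Let $(s,h,N)$ be as in the theorem. On $\Omega$ it satisfies \eqref{eq:adm}, so $\hat\cT$ contains a triple $\sigma=(s,h,N')$ with $N'\ge N$. Apply (II) and (III) with this $\sigma$. The event $\Omega^c$ contributes at most $3F\,\rP_f(\Omega^c)^{1/2}\le Cn^{-1/2}\le Ch^\alpha$ to $Q_n(f)$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

By symmetry we may assume that the tail bound holds for $t>0$, and we take $s=1$. We have
\[
V_f(N)=1+(2m-2)\int_1^Nt^{2m-3}\,\rP_f\{Y>t\}\rd t\le Cv_q(N).
\]
For $q\le1$ this uses only $\rP_f\{Y>t\}\le1$. Define $N_h$ as the least power of two exceeding
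\[
\begin{array}{ll}
h^{-\alpha-1}&\text{if } q\le q_\alpha,\\[1mm]
h^{-\alpha/q}&\text{if } q>q_\alpha\vee q_*,\\[1mm]
h^{-[\alpha+(\alpha+1)(q_*-q)]/q_*}&\text{if } q_\alpha<q<q_*,\\[1mm]
\big(h^{-\alpha}\log^4(1/h)\big)^{1/q_*}&\text{if } q=q_*>q_\alpha .
\end{array}
\]
By Proposition~\ref{prop:key}(iii), $T_{h,N'}(f)\le Ch^\alpha$ for all $N'\ge N_h$. Choose a dyadic $h$ such that $nh^{2\alpha+2m+1}/v_q(N_h)$ lies between two sufficiently large constants. Substituting the four values of $N_h$, and using $(2m-2)/q_*=2m-1$, shows that $h^\alpha$ has the order stated in the corollary.

It remains to check that $N_h\in\cN$ for large $n$. Clearly $h\to0$ and $N_h\to\infty$. If $q\le1$, then $N_h\le Ch^{-\alpha-1}$ in all four cases, so
\[
N_h^{2m}=v_q(N_h)N_h^2\le Cnh^{2m-1}=o(n).
\]
If $q>1$, then $N_h^{2m}\le v_q(N_h)N_h^{q+1}\le Cv_q(N_h)h^{-2\alpha}=o(n)$. Theorem~\ref{th:oracle} now gives the result. For $q\le q_\alpha$ the tail bound was not used, which proves the last assertion. \qed

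\subsection{Proof of Theorem~\ref{th:main}}

The upper bounds on $\cL_n^*$ follow from Theorem~\ref{th:oracle} and Corollary~\ref{cor:rates}. So does the upper bound on $\cR_n^*$ for $q\notin(q_\alpha,q_*]$. For the remaining $q$, use the empirical mean of $L_{h,N}$ with $h^\alpha=\varphi_q(n)$ and $N\asymp h^{-\alpha/q}$. By \eqref{eq:bias} its bias is at most $C(h^\alpha+N^{-q})\le Ch^\alpha$. By Proposition~\ref{prop:key}(ii) its variance is at most $CN^{2m-2}/(nh^{2m+1})\le Ch^{2\alpha}$.

For the lower bounds we apply Lemma~\ref{lem:two} to functions built from those of Lemma~\ref{lem:comb}. In every construction $\eta(0)\ge h^\alpha/2$.

(a). \emph{The bound $\varphi_q$ for $q>1$.} This is a spatial--domain version of the construction in \cite{GK}. Let $h^\alpha=\varphi_q(n)$, $N=h^{-\alpha/q}$, $G(x)=(1+x^2)^{-q/2}$ and $\eta=h^\alpha\,c\star\kappa_{h,R_0h}$, where
\[
c_j=\begin{cases}
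\Phi(j/N),&q<2m-1,\\
\Phi\big(\log(1+j^2)/\log N\big),&q=2m-1,\\
\mathbf 1\{j=0\},&q>2m-1 .
\end{cases}
\]
Then $\eta$ vanishes outside $[-2N,2N]$, $|\eta|\le CG$ and $[\eta]\le C$. In the first case $|(\nabla^mc)_j|\le CN^{-m}$, and in the second $|(\nabla^mc)_j|\le C(1+|j|)^{-m}/\log N$. Since $g\star G\ge C^{-1}G$, Lemma~\ref{lem:comb}(ii) gives in all three cases
\[
\cD\le Ch^{2\alpha+2m+1}\sum_j(\nabla^mc)_j^2(1+|j|)^q\le\frac{Ch^{2\alpha+2m+1}}{v_q(N)}\le\frac Cn .
\]
Both $f_0$ and $f_1$ lie in $\sW$. Hence $\cR_n^*[\sW]$ and $\cL_n^*[\sW]$ are at least of order $\varphi_q(n)$.

(b). \emph{The bound $\varphi_q$ for $q\le1$.} Let $p=q\vee q_\alpha$, $h^\alpha=\varphi_q(n)$ and $N=(3R_0h)^{-\alpha/p}$. Put $G=G_{p,N}$ and $\eta=h^\alpha\eta_{h,R_0h,N}$. Since $1-p\le p/\alpha$, we have $R_0h\le N^{p-1}/3$. Therefore $|\eta|\le Ch^\alpha\Gamma_{R_0h,N}\le CG$, and $f_0,f_1\in\sW$. By Lemma~\ref{lem:comb}, $\cD\le Ch^{2\alpha+2m+1}N^{2-2m}\le C/n$. The conclusion is as in (a).

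(c). \emph{The range $q_\alpha<q\le q_*$.} Here only $f_0$ has to lie in $\sW$. Let $\ell=1$ if $q<q_*$, and $\ell=\lceil c_0\log(1/h)\rceil$ if $q=q_*$, where $c_0>0$ is small. For $0\le k<\ell$ put
\[
\omega=h^{\alpha+1}/\ell,\qquad M_k=4^{-k}/\omega,\qquad W_k=\omega M_k^q=4^{-kq}\omega^{1-q}.
\]
Since $q>q_\alpha$, we have $(\alpha+1)(1-q)<1$. So if $c_0$ is small, then $W_k/h\to\infty$, $W_k\to0$ and $M_k\to\infty$ as $h\to0$, uniformly in $k$. Define
\[
\eta=\frac{h^\alpha}{\ell}\sum_{k<\ell}\eta_{h,W_k,M_k},\qquad
G=\sum_{k<\ell}\Big(M_k^{-q}\,\Gamma_{W_k,M_k}+\frac1\ell G_{q,M_k}\Big).
\]
Then $[\eta]\le C$, and $\eta\ge-R_0G$ by \eqref{eq:pos}. Furthermore,
\[
\int G\le C+C\sum_k\omega M_k\le C,\qquad [G]\le C+C\sum_k\omega W_k^{-\alpha-1}\le C,
\]
and $G(x)\le C|x|^{-q}+\sum_{k:\,2M_k\ge|x|}M_k^{-q}\le C|x|^{-q}$. Thus $f_0\in\sW$.

The functions $g\star\eta_{h,W_k,M_k}$ have disjoint supports, and $g\star G\ge c/(\ell M_k)$ on the $k$th of them. Consequently
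\[
\cD\le C\sum_{k<\ell}\ell M_k\cdot\omega^2W_k^{2m-1}M_k^{1-2m}=C\ell\,\omega^{2m+1}\sum_{k<\ell}M_k^{(2m-1)(q-q_*)} .
\]
For $q<q_*$ the right side is $Ch^{(\alpha+1)(4m-1-(2m-1)q)}$. For $q=q_*$ it is $C\ell^{1-2m}h^{(\alpha+1)(2m+1)}$. Choosing $h$ to make it of order $1/n$ proves the lower bounds in (ii) and (iii). \qed

\subsection{Proof of Theorem~\ref{th:log}}

We stack perturbations so that the negative part of each is covered by the positive part of the next.

Since $q<q_*$, we can fix $a\in(1/q_*,1/q)$. Then $(2m-2)a>2m-1$, so there is $b\in(aq,1)$ with
\[
\vartheta:=2b+(2m-2)a-2m-1>0 .
\]
Fix $R$ so large that $R^{1-b}\ge R_0$, $R^a\ge4$, $R^\vartheta\ge4$ and $R^{b-aq}\ge8$. Let $q'\in(q,q_*)$ satisfy $R^{b-aq'}\ge4$. Put
\[
h^\alpha=\varphi_q(n/\log n),\quad N=h^{-\alpha/q},\quad W_k=R^kh,\quad M_k=R^{ak}N,\quad H_k=R^{-bk}h^\alpha .
\]
Let $\ell$ be the least positive integer with $2^\ell\ge N^{q'-q}$. Then
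\begin{equation}\label{eq:last}
H_\ell M_\ell^{q'}\le4^{-\ell}N^{q'-q}\le2^{-\ell},\qquad W_\ell M_\ell^{1-q'}\le R^{(1+a)\ell}N^{1-q-q/\alpha}\le\tfrac13 .
\end{equation}
The last inequality holds for large $n$ when $q'$ is close enough to $q$, because $1-q-q/\alpha<0$ and $R^\ell\le RN^{(q'-q)\log_2R}$. Define
\[
\eta=\sum_{k=0}^{\ell-1}H_k\,\eta_{W_k,W_{k+1},M_k},\qquad G=\sum_{k=0}^{\ell}2^{-k}G_{q',M_k}.
\]
We have $R_0H_k/R\le H_{k+1}$. So \eqref{eq:pos}, the monotonicity of $\Gamma$ and \eqref{eq:last} give
\[
\eta\ge\sum_{k<\ell}\big(H_k\Gamma_{W_k,M_k}-H_{k+1}\Gamma_{W_{k+1},M_{k+1}}\big)\ge-H_\ell\Gamma_{W_\ell,M_\ell}\ge-2^{-\ell}G_{q',M_\ell}\ge-G .
\]
Also $[\eta]\le C\sum_kH_kW_k^{-\alpha}\le C$ and $|x|^q|\eta(x)|\le C\sum_kH_kM_k^q\le C$. By Lemmas~\ref{lem:comb}(i) and~\ref{lem:two}, we get $f_0\in\sW_{\alpha,q'}(A,B)$, $f_1\in\sW_{\alpha,q}(A,B)$ and $f_1(0)-f_0(0)\ge t_1h^\alpha/2$.

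The terms of $g\star\eta$ have disjoint supports because $R^a\ge4$. Hence
\[
\cD\le C\sum_{k<\ell}2^kH_k^2W_k^{2m+1}M_k^{2-2m}=Ch^{2\alpha+2m+1}N^{2-2m}\sum_{k<\ell}2^kR^{-\vartheta k}\le\frac{C\log n}{n}.
\]
For small $t_1$, the likelihood ratio of the sample under $f_1$ and $f_0$ therefore has second moment at most $n^\varepsilon$ under $f_0$. As in \cite{BL}, the Cauchy--Schwarz inequality gives
\[
\rE_{f_1}|\hat f_n-f_0(0)|\le n^{\varepsilon/2}\,n^{-\varepsilon}\varphi_q(n)=o(h^\alpha).
\]
Thus $\rE_{f_1}|\hat f_n-f_1(0)|\ge t_1h^\alpha/4$ for large $n$. The last assertion of the theorem follows from $\nu(q')>\nu(q)$. \qed

\subsection{Proof of Proposition~\ref{prop:fY}}

Let $N=h^{-(\alpha+1)/q}$, $G=h^\alpha\Gamma_{R_0h,3N}$ and $\eta=h^\alpha\eta_{h,R_0h,N}$. Then $\int G\le CN^{1-q}\le C$, $[G]+[\eta]\le C$ and $|\eta|\le CG$.

By Lemma~\ref{lem:comb}(i), $g\star G$ is at most $CN^{-q}$, vanishes outside $[-7N,7N]$, and is at least $cN^{-q}$ on $[-2N,2N]$. Since $|g\star\eta|\le C\,g\star G$, both densities of Lemma~\ref{lem:two} belong to $\sF$ for small $t_0,t_1$. Finally,
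\[
\cD\le Ch^{2\alpha+2m+1}N^{1-2m+q}=Ch^{2\alpha+2m+1+r'},
\]
and we take $h=n^{-1/(2\alpha+2m+1+r')}$. \qed

\subsection{Proof of Corollary~\ref{cor:local}}

The upper bound is Corollary~\ref{cor:rates}, applied to the lighter tail. For the lower bound take $G$ and $\eta$ from part (a) of the proof of Theorem~\ref{th:main}. We have $f\ge cG$, $|\eta|\le CG$ and $[f]<A$. So for small $t_1$ the function $f+t_1\eta$ belongs to $\sH_\alpha(A)$, and the $\chi^2$--divergence of $g\star(f+t_1\eta)$ from $g\star f$ is at most $Ct_1^2/n$. The last paragraph of the proof of Lemma~\ref{lem:two} applies with $f_0=f$. \qed

\subsection{Auxiliary Results}\label{sec:aux}

For a finitely supported sequence $c$ write $c\star u:=\sum_jc_ju(\cdot-j)$ and $(\nabla c)_j:=c_j-c_{j-1}$. For smooth $u$, integrating $m$ times gives $g\star u^{(m)}=\sum_{l=0}^m(-1)^l\binom ml u(\cdot+m/2-l)$. Hence
\begin{equation}\label{eq:id}
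\big(g\star(c\star u^{(m)})\big)(x-m/2)=\big((\nabla^mc)\star u\big)(x).
\end{equation}

\begin{lemma}\label{lem:taper}
Let $M\ge2m$, and let $\mu$ be supported on $\{0,\dots,J\}$, with $J\le M/2$ and $\sum_j|\mu_j|\le2$. Let $\Lambda=\Lambda[\mu,M,u]$ be given by \eqref{eq:Lambda}. There is a sequence $w$ supported on $\{M+1,\dots,2M\}$ such that, for every density $f$,
\begin{equation}\label{eq:mean}
\rE_f\Lambda(Y)=\sum_j(\mu_j+w_j)\int u(x-j)f(x)\rd x .
\end{equation}
With a constant $C_0=C_0(m,\Phi)$ one has $|w_j|\le C_0/M$, and $|w_j|\le C_0J/M^2$ if $\sum_j\mu_j=0$. Moreover,
\[
\|\Lambda\|_f^2\le C\|u^{(m)}\|_2^2\,V_f(M),\qquad\|\Lambda\|_\infty\le CM^{m-1}\|u^{(m)}\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $w:=\nabla^mc-\mu$. Since $g$ is even, $\rE_f\Lambda(Y)=\int(g\star\Lambda)f$, and \eqref{eq:mean} follows from \eqref{eq:id}.

The generating function of $(C_{j,m})_j$ is $(1-z)^{-m}$, so $w_j=0$ for $j\le M$. For $j\ge J$ we have $c_j=\Phi(j/M)P(j)$, where
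\[
P(x):=\sum_i\mu_i\,p(x-i),\qquad p(x):=\binom{x+m-1}{m-1}.
\]
If $j>M$, then $j-m\ge J$, so $w_j$ is the value of $(\Phi_MP)^{(m)}$ at a point of $[j-m,j]$. In particular $w_j=0$ for $j\ge2M$. On $[0,2M]$ we have $|P^{(l)}|\le CM^{m-1-l}$. If $\sum_i\mu_i=0$, then $P(x)=\sum_i\mu_i[p(x-i)-p(x)]$, whence $|P^{(l)}|\le CJM^{m-2-l}$. Leibniz's rule gives both bounds on $w_j$.

The sequence $c$ is supported on $[0,2M]$ and satisfies $|c_j|\le2(1+j)^{m-1}$. The terms of $\Lambda$ do not overlap, which gives the bound on $\|\Lambda\|_\infty$. Since $g\le\mathbf 1_{[-m/2,m/2]}$, for $|y-j-m/2|\le1/2$ we have
\[
f_Y(y)\le\rP_f\{|X-y|\le m/2\}\le\rP_f\{|Y-j|\le2m\}.
\]
Therefore
\[
\|\Lambda\|_f^2\le4\|u^{(m)}\|_2^2\;\rE_f\sum_{j=0}^{2M}(1+j)^{2m-2}\mathbf 1\{|Y-j|\le2m\}.
\]
The last sum has at most $4m+1$ non--zero terms, and in each of them $1+j\le C((Y\vee1)\wedge M)$.
\end{proof}

We next introduce the functions used in the lower bounds. Let $R_0:=12\|K\|_\infty\ge6$. For real $N\ge4m$ and $0<R_0h\le W\le1/3$, put $c^N_j:=\Phi(j/N)$ and
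\[
\Gamma_{W,N}:=c^N\star\Phi_W,\qquad\kappa_{h,W}:=\Phi_h-K_{W/2}\star\Phi_h,\qquad\eta_{h,W,N}:=c^N\star\kappa_{h,W}.
\]
For $q_\alpha\le p\le1$ put $G_{p,N}:=N^{-p}\,\Gamma_{N^{p-1}/3,\,3N}$.

\begin{lemma}\label{lem:comb}\mbox{}
\begin{itemize}
\item[(i)] The function $\Gamma_{W,N}$ is non--decreasing in $W$ and $N$. It satisfies $0\le\Gamma_{W,N}\le\mathbf 1_{[-2N,2N]}$, $\int\Gamma_{W,N}\le CWN$ and $[\Gamma_{W,N}]\le CW^{-\alpha}$. The function $g\star\Gamma_{W,3N}$ is at most $3W$ everywhere and at least $2W$ on $[-2N,2N]$. Consequently $\int G_{p,N}+[G_{p,N}]\le C$, $G_{p,N}(x)\le C|x|^{-q}$ for $0<q\le p$, and $g\star G_{p,N}\ge2/(3N)$ on $[-2N,2N]$.
\item[(ii)] The function $\kappa=\kappa_{h,W}$ satisfies $\int\kappa=0$, $\kappa(0)\ge1/2$ and $|\kappa|\le C\mathbf 1_{[-W,W]}$. There is a function $u$ supported on $[-W,W]$, with $\|u\|_2^2\le Ch^2W^{2m-1}$, such that for every finitely supported $c$
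\[
g\star(c\star\kappa)=\big((\nabla^mc)\star u\big)(\cdot+m/2).
\]
Also $[c\star\kappa]\le Ch^{-\alpha}\max_j|c_j|$.
\item[(iii)] One has $|\eta_{h,W,N}|\le C\Gamma_{W,N}$ and
\begin{equation}\label{eq:pos}
\eta_{h,W,N}\ge\Gamma_{h,N}-\frac{R_0h}{W}\,\Gamma_{W,N}.
\end{equation}
The function $g\star\eta_{h,W,N}$ is supported in $\{N/2<|y|<2N\}$, and its squared $L_2$--norm is at most $Ch^2W^{2m-1}N^{1-2m}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $v$ is smooth and supported on $[-1/2,1/2]$, then $[c\star v]\le2[v]\max_j|c_j|$. Also $[\Phi_b]=b^{-\alpha}[\Phi]$ and $[K_b\star v]\le\|K\|_1[v]$. These facts give all the H\"older bounds. For $G_{p,N}$ we use in addition that $\alpha(1-p)\le p$.

(i). Since $\sum_jg(\cdot-j)=1$, the value $(g\star\Gamma_{W,3N})(y)$ is at most $\int\Phi_W\in[2W,3W]$, with equality for $|y|\le2N$. The other statements follow from the definitions.

(ii). The function $K_{W/2}\star\Phi_h$ is supported on $[-W,W]$ and is bounded in absolute value by $6\|K\|_\infty h/W=R_0h/(2W)\le1/2$. Its moments of orders $0,\dots,m-1$ equal those of $\Phi_h$. Hence the $m$--fold primitive $u$ of $\kappa$ is supported on $[-W,W]$, and
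\[
\|u\|_\infty\le(2W)^{m-1}\|\kappa\|_1\le ChW^{m-1}.
\]
Now apply \eqref{eq:id}.

(iii). The bound on $K_{W/2}\star\Phi_h$ gives $\kappa\ge\Phi_h-(R_0h/W)\Phi_W$ and $|\kappa|\le C\Phi_W$. This proves the first two claims. The sequence $\nabla^mc^N$ is bounded by $CN^{-m}$ and vanishes unless $N-m\le|j|\le3N/2+m$. The rest follows from (ii).
\end{proof}

The last lemma is the usual two--point argument, used for intervals as in \cite{Low,CL04}. By dilation we can fix a smooth compactly supported density $f_\circ$ with $[f_\circ]\le A/2$. Put
\[
B_0:=2\sup_x\,(1+|x|)^{q\vee1}(f_\circ+g\star f_\circ)(x).
\]

\begin{lemma}\label{lem:two}
Let $G\ge0$ and $\eta$ be smooth integrable functions, possibly depending on $n$, such that $\int G+[G]+[\eta]\le C$, $\int\eta=0$ and $\eta\ge-CG$. Put
\[
f_0:=\Big(1-t_0\int G\Big)f_\circ+t_0G,\qquad f_1:=f_0+t_1\eta,\qquad\cD:=\int\frac{(g\star\eta)^2}{g\star G},
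\]
with $0/0:=0$. If the constant $t_0>0$ is small enough, and then the constant $t_1>0$ is small enough, the following hold.
\begin{itemize}
\item[(i)] $f_0,f_1\in\sH_\alpha(A)$, and the $\chi^2$--divergence of $g\star f_1$ from $g\star f_0$ is at most $t_1^2\cD/t_0$.
\item[(ii)] Let $B\ge B_0$ and $0<p\le q\vee1$. If $G(x)\le C|x|^{-p}$, then $f_0\in\sW_{\alpha,p}(A,B)$. If in addition $|\eta(x)|\le C|x|^{-p}$, then $f_1\in\sW_{\alpha,p}(A,B)$.
\item[(iii)] If $\cD\le C/n$, then $\cR_n^*[\{f_0,f_1\}]\ge c|\eta(0)|$, and $\rE_{f_0}|I|\ge c|\eta(0)|$ for every honest interval $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Statements (i) and (ii) follow from $t_0G\le f_0\le f_\circ+t_0G$, the triangle inequality for $[\,\cdot\,]$, and the definition of $B_0$.

In (iii), the $\chi^2$--divergence between the two laws of the sample is at most $\exp(Ct_1^2/t_0)-1$. For small $t_1$ their total variation distance is therefore at most $(1-2\gamma)/2$. Le Cam's two--point inequality gives the bound on the risk. Under $\rP_{f_0}$, an honest interval contains both $f_0(0)$ and $f_1(0)$ with probability at least $1-2\gamma-(1-2\gamma)/2$. Hence $\rE_{f_0}|I|\ge\frac12(1-2\gamma)\,t_1|\eta(0)|$.
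\end{proof}

\end{document}
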